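# The inertial forward-backward penalty scheme on problems without solutions. A trade-off between drift and constraint violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial forward-backward penalty algorithm when the underlying problem may be infeasible or unsolvable. The data are a maximally monotone operator $A$, a cocoercive operator $D$ and a nonnegative convex penalty function $h$ with Lipschitz continuous gradient. The step sizes are nonsummable, the penalty parameters tend to infinity, and the usual bounds on their product and on the inertia are kept. If the penalty parameters grow like $c>0$ times the elapsed time, then the iterates divided by the elapsed time converge strongly, and the gradients of $h$ converge in quadratic mean. Both limits are found by minimizing $\frac12\|P(-a)\|^2+c\,h(u)$ over the pairs $(u,a)$ in the graph of $A+D$, where $P$ is the projection onto the recession cone of $h$. Slower growth yields the least drift, and faster growth yields the least mean violation. In convex bilevel programming these two goals are compatible. For step sizes proportional to $n^{-p}$ and penalty parameters proportional to $n^q$, with $0<q\leqslant p\leqslant1$, the iterates reveal the least violation and the steepest recession direction of every such program if and only if $p+q=1$.

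**Keywords.** maximally monotone operator, Fitzpatrick function, inertial penalty scheme, infeasibility detection, convex bilevel optimization

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

### 1.1 Motivation and problem formulation

Let $\mathcal H$ be a real Hilbert space, $A\colon\mathcal H\rightrightarrows\mathcal H$ maximally monotone, $D\colon\mathcal H\to\mathcal H$ cocoercive, and $h\colon\mathcal H\to\mathbb R$ convex and smooth with $\inf h=0$. Penalty schemes for the inclusion

$$0\in Ax+Dx+N_M(x),\qquad M:=\arg\min h,\tag{1.1}$$

go back to the dynamics of Attouch and Czarnecki [3] and to the algorithms in [4, 10]. Boţ and Nguyen [11] analyzed the inertial scheme

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_n\nabla h(x_n)+\alpha_n(x_n-x_{n-1})\big),\tag{1.2}$$

allowing also a general cocoercive operator in place of $\nabla h$. They assume that $A+N_M$ is maximally monotone and that (1.1) has a solution. They also need a summability condition, which for gradient penalties is implied by

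$$\sum_{n\geqslant1}\lambda_n\beta_n\left[h^*\left(\frac{\xi}{\beta_n}\right)-\sigma_M\left(\frac{\xi}{\beta_n}\right)\right]<+\infty\quad\forall\xi\in\operatorname{Ran}N_M.\tag{1.3}$$

Solvability remains a standing assumption in the recent works [8, 9, 19]. In the convex case an infeasible problem can be brought into the framework of [8] by moving the domain of the upper level function to the lower level. The modified problem must then have a solution, and its upper level function must be bounded from below.

The recursion (1.2), however, is well defined without any of these hypotheses. The domain of $A$ may miss $M$, the iterates may escape to infinity, and both can happen at once. **What does the algorithm compute in these situations?**

For the iterates of one nonexpansive mapping the answer is Pazy's theorem [18]: they have an asymptotic velocity, namely the least-norm element in the closure of the set of displacements. See [5, 20] for refinements and for products of resolvents, and [17] for the forward-backward method. This principle underlies infeasibility detection by splitting methods [6, 16]. Augmented Lagrangian methods for infeasible convex programs are treated in [2, 13, 14]. These methods are driven by one fixed operator, often acting on dual variables. The scheme (1.2) stores no dual variable, and it runs on two different clocks,

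$$\tau_n:=\sum_{k=1}^n\lambda_k\qquad\text{and}\qquad\Gamma_n:=\sum_{k=1}^n\lambda_k\beta_k .$$

We know of no counterpart of Pazy's theorem for it.

Let $\alpha:=\lim\alpha_n$, and call $t_n:=\tau_n/(1-\alpha)$ the elapsed time. Let $P$ be the projection onto the recession cone of $h$. We work under the parameter conditions $(\mathrm C_1)$–$(\mathrm C_3)$ of Algorithm 2.2. Our main result, Theorem 2.8, shows that for $\beta_n/t_n\to c\in(0,+\infty)$ the algorithm solves

$$\inf\left\{\tfrac12\|P(-a)\|^2+c\,h(u)\ :\ (u,a)\in\operatorname{Gr}(A+D)\right\}\tag{1.4}$$

in the following sense. Although the graph need not be convex, $(P(-a),\nabla h(u),h(u))$ has the same limit $(d_c,b_c,h_c)$ along all minimizing sequences. Moreover, $x_n/t_n\to d_c$, while $\nabla h(x_n)$ and $h(x_n)$ converge in the mean to $b_c$ and $h_c$. Thus $c$, which depends on the inertia, is an exchange rate between drift and constraint violation. In particular, a feasible problem can produce a nonzero limiting violation.

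If $\Gamma_n=o(\tau_n^2)$, one obtains the least drift $d_0$, which corresponds to $c=0$. If $\tau_n^2=o(\Gamma_n)$, the mean violation tends to its least value $h_\infty:=\inf_{\operatorname{Dom}A}h$. For polynomial parameters with critical or faster penalty growth, $\nabla h(x_n)$ converges without averaging (Theorem 2.12).

Under (1.3) one might expect Pazy's formula for the operator $A+D+N_M$. We prove it under quadratic growth of $h$ and an interiority condition (Theorem 2.14). We also show that maximal monotonicity of $A+N_M$ cannot replace the interiority condition.

In Section 3 we turn to convex bilevel programs. There $d_0$ is the steepest recession direction, and $(d_c,h_c)=(d_0,h_\infty)$ for every $c>0$. For $\lambda_n=\lambda n^{-p}$ and $\beta_n=\beta n^q$ with $0<q\leqslant p\leqslant1$, Theorem 3.5 gives the following necessary and sufficient conditions.

| | for all monotone inclusions | for all convex bilevel programs |
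|---|---|---|
| $x_n/t_n\to d_0$ | $p+q<1$ | $p+q\leqslant1$ |
| $h(x_n)\to h_\infty$ | $p+q>1$ | $p+q\geqslant1$ |

Our positive results concern gradient penalties. Example 2.13 shows that Theorem 2.12 is false for general cocoercive ones. As in Pazy's theorem, vanishing limits do not certify that a solution exists.

### 1.2 Notation and auxiliary results

Standard facts on convex functions and monotone operators are taken from [7, 23]. We write $\operatorname{Gr}A$, $\operatorname{Dom}A$, $\operatorname{Ran}A$ and $J_A=(\mathrm{Id}+A)^{-1}$ for the graph, domain, range and resolvent of $A$. The normal cone and the support function of $M$ are $N_M$ and $\sigma_M$, and $h^*$ is the conjugate of $h$. An operator $D$ is $\eta$-cocoercive if $\langle Dx-Dy,x-y\rangle\geqslant\eta\|Dx-Dy\|^2$ for all $x,y$.

The Fitzpatrick function [15] of a maximally monotone operator $A$ is

$$\varphi_A(u,a)=\langle u,a\rangle-\inf_{(x,y)\in\operatorname{Gr}A}\langle y-a,x-u\rangle .$$

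It satisfies $\varphi_A(u,a)\geqslant\langle u,a\rangle$, with equality on $\operatorname{Gr}A$. For subdifferentials one has $\varphi_{\partial f}(u,a)\leqslant f(u)+f^*(a)$.

If $h$ is convex and $\nabla h$ is $\mu^{-1}$-Lipschitz continuous, then $\nabla h$ is $\mu$-cocoercive and

$$\frac\mu2\|\nabla h(u)-\nabla h(x)\|^2\leqslant h(u)-h(x)-\langle\nabla h(x),u-x\rangle\leqslant\frac1{2\mu}\|u-x\|^2 .\tag{1.5}$$

The recession cone of $h$ is the closed convex cone

$$R:=\{r\in\mathcal H:\langle\nabla h(x),r\rangle\leqslant0\ \ \forall x\in\mathcal H\}.$$

For $r\in R$ one has $h(x+r)\leqslant h(x)$. The polar cone $R^\circ$ therefore contains both $\operatorname{Ran}\nabla h$ and $\operatorname{Ran}N_M$. By Moreau's decomposition, the projection $P$ onto $R$ satisfies

$$x-Px\in R^\circ\qquad\text{and}\qquad\|P(x+\xi)\|\leqslant\|x\|\quad\forall x\in\mathcal H,\ \forall\xi\in R^\circ.\tag{1.6}$$

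**Lemma 1.1.** *If $m_j\to+\infty$, $h(u_j)/m_j\to0$ and $u_j/m_j\rightharpoonup r$, then $r\in R$.*

*Proof.* Divide $h(u_j)\geqslant h(x)+\langle\nabla h(x),u_j-x\rangle$ by $m_j$ and pass to the limit. □

The next lemma records the energy of Alvarez and Attouch [1]. For $0\leqslant\sigma\leqslant\frac13$ let

$$Q_\sigma(x,x'):=\tfrac12\|x\|^2-\tfrac\sigma2\|x'\|^2+\sigma\|x-x'\|^2 .$$

**Lemma 1.2.** *For all $x,x',x''\in\mathcal H$ one has*

$$Q_\sigma(x,x')\geqslant\tfrac16\|x\|^2,\qquad Q_\sigma(x,x')\geqslant\frac{\|x-\sigma x'\|^2}{2(1-\sigma)},$$

$$\langle x-x'-\sigma(x'-x''),x\rangle\geqslant Q_\sigma(x,x')-Q_\sigma(x',x'')+\tfrac{1-3\sigma}2\|x-x'\|^2 .$$

*Proof.* The first inequality follows from $\|x'\|^2\leqslant2\|x\|^2+2\|x-x'\|^2$. In the other two, the difference of the two sides equals $\frac{\sigma(1-2\sigma)}{2(1-\sigma)}\|x-x'\|^2$ and $\frac\sigma2\|x-2x'+x''\|^2$, respectively. □

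## 2 The monotone inclusion problem without solvability assumptions

**Problem 2.1.** *Let $A\colon\mathcal H\rightrightarrows\mathcal H$ be maximally monotone and $D\colon\mathcal H\to\mathcal H$ be $\eta$-cocoercive, with $\eta>0$. Let $h\colon\mathcal H\to\mathbb R$ be convex with $\inf h=0$ and $\mu^{-1}$-Lipschitz continuous gradient, with $\mu>0$. We consider (1.1) and write $T:=A+D$. The set $M$, the set $M\cap\operatorname{Dom}A$ and the solution set may be empty.*

**Algorithm 2.2.** *Let $\lambda_n,\beta_n>0$ and $\alpha_n\geqslant0$ satisfy*

$(\mathrm C_1)$ $\sum_{n\geqslant1}\lambda_n=+\infty$ *and* $\beta_n\to+\infty$;

$(\mathrm C_2)$ $(\alpha_n)_{n\geqslant1}$ *is nondecreasing, with limit* $\alpha<\frac13$;

$(\mathrm C_3)$ $\limsup_{n\to+\infty}\lambda_n\beta_n<\mu(1-3\alpha)$.

*Given $x_0,x_1\in\mathcal H$, define $x_{n+1}$ by (1.2) for all $n\geqslant1$.*

Condition $(\mathrm C_3)$ is implied by the step size condition of [11]. Note that $\lambda_n\to0$. We set $t_0:=0$, $\ell_n:=t_n-t_{n-1}=\lambda_n/(1-\alpha)$ and $v_n:=x_n-x_{n-1}$. The algorithm then reads

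$$v_{n+1}-\alpha_nv_n=-\lambda_nr_n,\qquad r_n:=a_n+Dx_n+\beta_n\nabla h(x_n),\qquad a_n\in Ax_{n+1}.\tag{2.1}$$

Since there may be no solution to compare the iterates with, we use a set that is larger than $\operatorname{Gr}T$. This device comes from the range theorem of Brézis and Haraux [12].

**Definition 2.3.** A *test pair* is a pair $(u,a)$ with $a=a'+Dw$, where $\varphi_A(u,a')<+\infty$ and $w\in\mathcal H$.

For such a pair, the constant $e:=\varphi_A(u,a')-\langle u,a'\rangle+\frac1{2\eta}\|w-u\|^2\geqslant0$ satisfies

$$\langle y+Dx'-a,x-u\rangle\geqslant-e-\frac1{2\eta}\|x-x'\|^2\quad\forall(x,y)\in\operatorname{Gr}A,\ \forall x'\in\mathcal H.\tag{2.2}$$

Indeed, cocoercivity gives $\langle Dx'-Dw,x-u\rangle\geqslant-\frac1{4\eta}\|x-x'+w-u\|^2$. Every element of $\operatorname{Gr}T$ is a test pair with $e=0$. The pairs $(x_{n+1},a_n+Dx_n)$ are test pairs as well.

We begin with problem (1.4). For $c\geqslant0$ let

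$$\Phi_c(u,a):=\tfrac12\|P(-a)\|^2+c\,h(u),\qquad\Phi_c^{\inf}:=\inf_{\operatorname{Gr}T}\Phi_c .$$

**Proposition 2.4.** *Let $c\geqslant0$. There exist $d_c\in R$ and, if $c>0$, also $b_c\in\mathcal H$ and $h_c\geqslant0$, with the following properties.*

(i) *$\Phi_c\geqslant\Phi_c^{\inf}$ on all test pairs. Along every sequence of test pairs with $\Phi_c(u,a)\to\Phi_c^{\inf}$ one has $P(-a)\to d_c$ and, if $c>0$, $\nabla h(u)\to b_c$ and $h(u)\to h_c$.*

(ii) *Every test pair satisfies $\langle a+d_0,d_0\rangle\leqslant0$ and, if $c>0$,*

$$c\,(h(u)-h_c)-\langle a+d_c,d_c\rangle\geqslant\frac{c\mu}2\|\nabla h(u)-b_c\|^2 .$$

*Proof.* For $j\geqslant1$ let $c_j:=c+j^{-1/2}$. The operator $T+jc_j\nabla h$ is maximally monotone. By Minty's theorem there is $(u_j,\xi_j)\in\operatorname{Gr}T$ with

$$X_j+\xi_j+jc_j\nabla h(u_j)=0,\qquad X_j:=u_j/j .$$

Let $(u,a)$ be a test pair. We apply (2.2) with $x=x'=u_j$, use (1.5) and divide by $j$. This gives

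$$\Big\langle X_j+a,X_j-\frac uj\Big\rangle+c_j\Big[h(u_j)-h(u)+\frac\mu2\|\nabla h(u_j)-\nabla h(u)\|^2\Big]\leqslant\frac ej .\tag{2.3}$$

Hence $(X_j)$ and $(c_jh(u_j))$ are bounded, and so is $(\nabla h(u_j))$ if $c>0$. Along a subsequence, chosen independently of the test pair,

$$X_j\rightharpoonup d,\qquad\|X_j\|\to\nu\geqslant\|d\|,\qquad c_jh(u_j)\to\theta\geqslant0,$$

and $\nabla h(u_j)\rightharpoonup b$ if $c>0$. For $c=0$ put $b:=0$. Since $h(u_j)/j\to0$, Lemma 1.1 gives $d\in R$. In the limit, (2.3) becomes

$$\nu^2+\langle a,d\rangle+\theta+\frac{c\mu}2\|\nabla h(u)-b\|^2\leqslant c\,h(u).\tag{2.4}$$

By (1.6) we have $\langle a,d\rangle\geqslant-\langle P(-a),d\rangle$. Therefore every test pair satisfies

$$\Phi_c(u,a)\geqslant\nu^2-\tfrac12\|d\|^2+\theta+\tfrac12\|P(-a)-d\|^2+\frac{c\mu}2\|\nabla h(u)-b\|^2 .\tag{2.5}$$

On the other hand, (1.6) gives $\|P(-\xi_j)\|\leqslant\|X_j\|$. Evaluating $\Phi_c$ at $(u_j,\xi_j)$ yields $\Phi_c^{\inf}\leqslant\frac12\nu^2+\theta$, and even $\Phi_0^{\inf}\leqslant\frac12\nu^2$ when $c=0$.

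Comparison with (2.5) shows that $\nu=\|d\|$, that $\Phi_c^{\inf}=\frac12\|d\|^2+\theta$, and that $\theta=0$ when $c=0$. In particular, $X_j\to d$ strongly along the subsequence. Set $d_c:=d$ and, for $c>0$, $b_c:=b$ and $h_c:=\theta/c$. Then (i) follows from (2.5), and (ii) is (2.4). □

We also need the objects that correspond to $c=+\infty$. The set $K:=\overline{\operatorname{Dom}A}$ is convex, and $h_\infty=\inf_Kh$. For $u,u'\in K$, applying (1.5) twice at their midpoint gives

$$\tfrac\mu4\|\nabla h(u)-\nabla h(u')\|^2\leqslant h(u)+h(u')-2h_\infty .$$

Thus $\nabla h$ has the same strong limit $b_\infty$ along all sequences minimizing $h$ over $K$, and

$$\tfrac\mu4\|\nabla h(u)-b_\infty\|^2\leqslant h(u)-h_\infty\quad\forall u\in K.\tag{2.6}$$

For $h=\frac12\operatorname{dist}(\cdot,M)^2$, the vector $b_\infty$ is the least-norm element of $\overline{K-M}$.

We now turn to the iterates.

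**Lemma 2.5.** *Every test pair $(u,a)$ satisfies, for all $n\geqslant1$,*

$$\beta_n\big(h(x_{n+1})-h(u)\big)\leqslant\langle r_n-a,x_{n+1}-u\rangle+e+\Big(\frac1{2\eta}+\frac{\beta_n}{2\mu}\Big)\|v_{n+1}\|^2 .\tag{2.7}$$

*Moreover, let $E_n:=Q_{\alpha_n}(x_n-u,x_{n-1}-u)$. There are $\varepsilon_0>0$ and $n_0\geqslant1$, independent of the test pair, such that for $n\geqslant n_0$*

$$E_{n+1}-E_n+\varepsilon_0\|v_{n+1}\|^2+\lambda_n\beta_n\big(h(x_{n+1})-h(u)\big)\leqslant\lambda_n\big(e-\langle a,x_{n+1}-u\rangle\big).\tag{2.8}$$

*Proof.* By (1.5),

$$\langle\nabla h(x_n),x_{n+1}-u\rangle\geqslant h(x_{n+1})-h(u)-\tfrac1{2\mu}\|v_{n+1}\|^2 .$$

Together with (2.2) this gives (2.7). Next, $(\mathrm C_2)$ yields

$$E_{n+1}\leqslant Q_{\alpha_n}(x_{n+1}-u,x_n-u)+(\alpha_{n+1}-\alpha_n)\|v_{n+1}\|^2 .$$

Since $1-\alpha_n-2\alpha_{n+1}\geqslant1-3\alpha$, Lemma 1.2 and (2.1) give

$$E_{n+1}-E_n+\tfrac{1-3\alpha}2\|v_{n+1}\|^2\leqslant-\lambda_n\langle r_n,x_{n+1}-u\rangle .$$

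We add $\lambda_n$ times (2.7), and use $(\mathrm C_3)$ and $\lambda_n\to0$ to obtain (2.8). □

In the next two statements $\rho_n$ denotes either of the following scales:

(a) $\rho_n:=(\tau_n^2+\Gamma_n)^{1/2}$;

(b) $\rho_n:=\tau_n$, which is allowed when some test pair has $h(u)=h_\infty$.

Unless stated otherwise we use (a). To remove the inertia from the estimates, we introduce

$$y_0:=0,\qquad y_n:=-\sum_{k=1}^n\ell_kr_k .$$

**Lemma 2.6.** *The following hold.*

(i) $\|x_{n+1}\|^2+\sum_{k=1}^n\|v_{k+1}\|^2+\sum_{k=1}^n\lambda_k\beta_k\big(h(x_{k+1})-h_\infty\big)=O(\rho_n^2)$.

(ii) $(1-\alpha)y_n=x_{n+1}-\alpha x_n+o(\rho_n)$ *and* $\sum_{k=1}^n\lambda_k\|y_k-x_{k+1}\|=o(\rho_n^2)$.

(iii) *If $d\in\mathcal H$ and $y_n-t_nd=o(\rho_n)$, then $x_n-t_nd=o(\rho_n)$.*

*Proof.* (i) Fix a test pair, with $h(u)=h_\infty$ in case (b), and let $m_n:=\max_{k\leqslant n}\|x_{k+1}-u\|$. Summing (2.8) gives

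$$\tfrac16\|x_{n+1}-u\|^2+\sum_{k=1}^n\Big[\varepsilon_0\|v_{k+1}\|^2+\lambda_k\beta_k\big(h(x_{k+1})-h_\infty\big)\Big]\leqslant C+|h(u)-h_\infty|\Gamma_n+\tau_n\big(e+\|a\|m_n\big).$$

All terms on the left are nonnegative, because $x_{k+1}\in\operatorname{Dom}A$. The right-hand side is nondecreasing in $n$. Hence $m_n^2=O(\rho_n^2+\tau_nm_n)$, so that $m_n=O(\rho_n)$, and (i) follows.

(ii) By (2.1) and summation by parts,

$$(1-\alpha)y_n=x_{n+1}-\alpha_nx_n-x_1+\alpha_1x_0+\sum_{k=1}^{n-1}(\alpha_{k+1}-\alpha_k)x_k .\tag{2.9}$$

The increments $\alpha_{k+1}-\alpha_k$ are summable and $\rho_n$ increases to $+\infty$. So the last sum is $o(\rho_n)$, which proves the first claim. It follows that $y_k-x_{k+1}=\frac\alpha{1-\alpha}v_{k+1}+o(\rho_k)$. By (i) and the Cauchy–Schwarz inequality, $\sum_{k\leqslant n}\lambda_k\|v_{k+1}\|=O(\sqrt{\tau_n}\,\rho_n)$. This gives the second claim.

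(iii) Let $\delta_n:=x_{n+1}-t_nd$. By (ii), $\delta_n-\alpha\delta_{n-1}=o(\rho_n)$. The number $\limsup\|\delta_n\|/\rho_n$ is finite by (i) and at most $\alpha$ times itself, so it is zero. Finally, $x_n-t_nd=\delta_{n-1}-\ell_nd$. □

All our convergence results rest on the following estimate.

**Proposition 2.7.** *There is $C>0$ such that, for every $d\in\mathcal H$ and every test pair $(u,a)$,*

$$\tfrac12\|y_n-t_nd\|^2+\sum_{k=1}^n\ell_k\Big[\beta_k\big(h(x_{k+1})-h(u)\big)-t_{k-1}\langle r_k+d,d\rangle\Big]\leqslant C\|P(-a)-d\|\,t_n\rho_n+o(\rho_n^2).\tag{2.10}$$

*The term $o(\rho_n^2)$ may depend on $d$, $u$ and $a$.*

*Proof.* By Lemmas 2.6 and 1.2,

$$E_{n+1}=Q_\alpha(x_{n+1},x_n)+o(\rho_n^2)\geqslant\tfrac{1-\alpha}2\|y_n\|^2+o(\rho_n^2).$$

Summing (2.8) and dividing by $1-\alpha$, we obtain

$$\tfrac12\|y_n\|^2+\sum_{k=1}^n\ell_k\beta_k\big(h(x_{k+1})-h(u)\big)\leqslant t_n\langle-a,\bar x_n\rangle+o(\rho_n^2),\tag{2.11}$$

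where $\bar x_n:=t_n^{-1}\sum_{k=1}^n\ell_kx_{k+1}$.

Put $m_n:=\rho_n^2/t_n$, which tends to $+\infty$. The sequence $(\bar x_n/m_n)$ is bounded. Since $\beta_k\to+\infty$, Lemma 2.6 (i) gives $\sum_{k\leqslant n}\ell_kh(x_{k+1})=o(\rho_n^2)$. By convexity, $h(\bar x_n)/m_n\to0$. Lemma 1.1 shows that all weak cluster points of $(\bar x_n/m_n)$ lie in $R$. Hence, by (1.6),

$$\limsup_{n\to+\infty}\,\langle-a-P(-a),\bar x_n/m_n\rangle\leqslant0 .$$

We may therefore replace $-a$ by $P(-a)$ in (2.11). By Lemma 2.6 (ii) we may also replace $x_{k+1}$ by $y_k$ in $\bar x_n$. Since $\|y_k\|\leqslant C\rho_k$, the right-hand side of (2.11) is at most

$$\sum_{k=1}^n\ell_k\langle d,y_k\rangle+C\|P(-a)-d\|\,t_n\rho_n+o(\rho_n^2).$$

Finally, $t_ny_n=\sum_{k\leqslant n}\ell_k(y_k-t_{k-1}r_k)$ and $\sum_{k\leqslant n}\ell_kt_{k-1}=\frac12t_n^2+o(t_n^2)$. These give

$$\sum_{k=1}^n\ell_k\langle d,y_k\rangle=t_n\langle d,y_n\rangle-\tfrac12t_n^2\|d\|^2+\sum_{k=1}^n\ell_kt_{k-1}\langle r_k+d,d\rangle+o(t_n^2),\tag{2.12}$$

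and (2.10) follows. □

To control the signs in (2.10), we apply Proposition 2.4 (ii) to the test pair $(x_{k+1},a_k+Dx_k)$. Since $\langle\nabla h(x_k),d_c\rangle\leqslant0$, we get

$$\langle r_k+d_0,d_0\rangle\leqslant0\tag{2.13}$$

and, for $c>0$,

$$\chi_k:=c\,\big(h(x_{k+1})-h_c\big)-\langle r_k+d_c,d_c\rangle\geqslant\frac{c\mu}2\|\nabla h(x_{k+1})-b_c\|^2 .\tag{2.14}$$

For $0<c\leqslant+\infty$ consider the property

$$\frac1{\Gamma_n}\sum_{k=1}^n\lambda_k\beta_kh(x_{k+1})\to h_c\quad\text{and}\quad\frac1{\Gamma_n}\sum_{k=1}^n\lambda_k\beta_k\|\nabla h(x_{k+1})-b_c\|^2\to0.\tag{$\mathrm M_c$}$$

**Theorem 2.8.** *Let $(x_n)_{n\geqslant0}$ be generated by Algorithm 2.2 for Problem 2.1.*

(i) *If $\Gamma_n=o(\tau_n^2)$, then $x_n/t_n\to d_0$ strongly.*

(ii) *If $\beta_n/t_n\to c\in(0,+\infty)$, then $x_n/t_n\to d_c$ strongly and $(\mathrm M_c)$ holds.*

(iii) *If $\tau_n^2=o(\Gamma_n)$, then $x_n=o(\sqrt{\Gamma_n})$ and $(\mathrm M_\infty)$ holds.*

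*Proof.* (i) Take $d=d_0$ in (2.10). We have (2.13), $h\geqslant0$ and $h(u)\Gamma_n=o(t_n^2)$. Hence

$$\limsup_{n\to+\infty}\|y_n/t_n-d_0\|^2\leqslant2C\|P(-a)-d_0\|.$$

By Proposition 2.4 (i) the right-hand side can be made arbitrarily small. Lemma 2.6 (iii) gives the claim.

(ii) Here $\Gamma_n$ and $\rho_n^2$ have the exact order $t_n^2$. By Lemma 2.6 (i), $\sum_{k\leqslant n}\ell_k\beta_k(1+h(x_{k+1}))=O(t_n^2)$. Since $\beta_k/t_{k-1}\to c$, it follows that

$$\sum_{k=1}^n\ell_k\beta_k\big(h(x_{k+1})-h_c\big)=c\sum_{k=1}^n\ell_kt_{k-1}\big(h(x_{k+1})-h_c\big)+o(t_n^2).\tag{2.15}$$

Thus (2.10) with $d=d_c$ gives, for a constant $C'$ independent of the test pair,

$$\limsup_{n\to+\infty}\frac1{t_n^2}\Big(\tfrac12\|y_n-t_nd_c\|^2+\sum_{k=1}^n\ell_kt_{k-1}\chi_k\Big)\leqslant C'\big(\|P(-a)-d_c\|+|h(u)-h_c|\big).$$

The right-hand side tends to zero along a minimizing sequence of $\Phi_c$. As $\chi_k\geqslant0$, we obtain $y_n/t_n\to d_c$ and $\sum_{k\leqslant n}\ell_kt_{k-1}\chi_k=o(t_n^2)$. Lemma 2.6 (iii) gives $x_n/t_n\to d_c$, and (2.14) gives the second part of $(\mathrm M_c)$.

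Inserting $y_k=t_kd_c+o(t_k)$ into (2.12) shows that $\sum_{k\leqslant n}\ell_kt_{k-1}\langle r_k+d_c,d_c\rangle=o(t_n^2)$. By the definition of $\chi_k$, both sides of (2.15) are then $o(t_n^2)$. This is the first part of $(\mathrm M_c)$.

(iii) Take $d=0$ in (2.10) and note that $t_n\rho_n=o(\Gamma_n)$. Letting $h(u)\to h_\infty$ with $(u,a)\in\operatorname{Gr}T$, we get

$$\|y_n\|^2+\sum_{k=1}^n\ell_k\beta_k\big(h(x_{k+1})-h_\infty\big)=o(\Gamma_n).$$

It remains to apply Lemma 2.6 (iii) and (2.6). □

In all examples below, points of $\mathbb R^2$ are written $x=(s,z)$.

**Example 2.9.** Let $A(s,z)=(z-1,-s)$, $D=0$ and $h(s,z)=\frac12z^2$. Then $R=M=\mathbb R\times\{0\}$, and $\Phi_c=\frac12(1-z)^2+\frac c2z^2$ on $\operatorname{Gr}T$. Hence $d_0=0$, $h_\infty=0$ and, for $c>0$,

$$d_c=\Big(\frac c{1+c},0\Big),\qquad b_c=\Big(0,\frac1{1+c}\Big).$$

Although $\operatorname{Dom}A=\mathbb R^2$, the limiting violation is positive. Since $c=(1-\alpha)\lim\beta_n/\tau_n$, it increases with the inertia.

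**Remark 2.10.** (i) Let $M$ be a closed subspace, $h=\frac12\operatorname{dist}(\cdot,M)^2$ and $c=1$. Then (1.4) is the least-norm problem on the range of Spingarn's partial inverse [22] of $T$. In this case Theorem 2.8 recovers the Pazy vector of an operator which the algorithm never evaluates.

(ii) If $\varnothing\ne M\ne\mathcal H$, then (1.3) places the parameters in case (iii) of Theorem 2.8. Indeed, $h\leqslant\frac1{2\mu}\operatorname{dist}(\cdot,M)^2$ gives $h^*\geqslant\sigma_M+\frac\mu2\|\cdot\|^2$, so that $\sum\lambda_n/\beta_n<+\infty$. Then $(\tau_n-\tau_m)^2\leqslant\Gamma_n\sum_{k>m}\lambda_k/\beta_k$ yields $\tau_n^2=o(\Gamma_n)$.

We next remove the averaging for the *polynomial parameters*

$$\lambda_n=\lambda n^{-p},\qquad\beta_n=\beta n^q,\qquad\lambda,\beta>0,\quad0<q\leqslant p\leqslant1,\tag{2.16}$$

still subject to $(\mathrm C_2)$ and $(\mathrm C_3)$. Here $\Gamma_n$ has the order $n^{1-p+q}$. The three cases of Theorem 2.8 are $p+q<1$, $p+q=1$ and $p+q>1$. In the second case $c=(1-\alpha)q\beta/\lambda$.

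**Lemma 2.11.** *For the parameters (2.16) with $p+q\geqslant1$, one has $\|r_n\|^2=O(n^{p+q-1})$ and $v_n\to0$.*

*Proof.* Set

$$w_n:=\frac{v_{n+1}}{\lambda_n},\qquad\sigma_n:=\frac{\alpha_n\lambda_{n-1}}{\lambda_n},\qquad\kappa_n:=\frac{\beta_n-\beta_{n-1}}{\lambda_n}.$$

The sequence $(\sigma_n)$ has bounded variation and converges to $\alpha$. By (2.1), $w_n-\sigma_nw_{n-1}=-r_n$. It therefore suffices to prove $\|w_n\|^2=O(n^{p+q-1})$, which also gives $\|v_{n+1}\|^2=O(1/n)$.

Subtracting two consecutive equations yields

$$w_n-w_{n-1}-\sigma_{n-1}(w_{n-1}-w_{n-2})=(\sigma_n-\sigma_{n-1})w_{n-1}-(a_n-a_{n-1})-g_n-\kappa_n\lambda_n\nabla h(x_n),\tag{2.17}$$

where $g_n:=(D+\beta_{n-1}\nabla h)(x_n)-(D+\beta_{n-1}\nabla h)(x_{n-1})$. We take the inner product with $w_n$ and estimate the terms on the right.

By monotonicity, $\langle a_n-a_{n-1},w_n\rangle\geqslant0$. Let $L_n:=\lambda_{n-1}(\eta^{-1}+\beta_{n-1}\mu^{-1})$ and $\pi_n:=\langle g_n,w_{n-1}\rangle$. The operator $D+\beta_{n-1}\nabla h$ is $(\lambda_{n-1}/L_n)$-cocoercive, so

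$$\|g_n\|^2/L_n\leqslant\pi_n\leqslant L_n\|w_{n-1}\|^2 .$$

Young's inequality then gives

$$\langle g_n,w_n\rangle\geqslant\tfrac12\pi_n-\tfrac{L_n}2\|w_n-w_{n-1}\|^2 .$$

Further, $\beta_n\langle\nabla h(x_{n+1})-\nabla h(x_n),v_{n+1}\rangle\leqslant\lambda_n\pi_{n+1}$ and $(\beta_n-\beta_{n-1})/\beta_n\leqslant1/n$. With the convexity of $h$ this gives

$$\kappa_n\langle\nabla h(x_n),v_{n+1}\rangle\geqslant\kappa_n\big(h(x_{n+1})-h(x_n)\big)-\tfrac1n\pi_{n+1}.$$

By $(\mathrm C_3)$, $L_n\leqslant1-3\sigma_{n-1}$ for large $n$. Let $W_n:=Q_{\sigma_n}(w_n,w_{n-1})$ and $m_n:=\max_{k\leqslant n}\|w_k\|$. Replacing $\sigma_n$ by $\sigma_{n-1}$ changes $W_n$ by at most $4|\sigma_n-\sigma_{n-1}|m_n^2$. Thus Lemma 1.2 and (2.17) give, for all $n$ beyond some $n_1$,

$$W_n-W_{n-1}+\tfrac12\pi_n-\tfrac1n\pi_{n+1}+\kappa_n\big(h(x_{n+1})-h(x_n)\big)\leqslant5|\sigma_n-\sigma_{n-1}|m_n^2 .$$

Enlarge $n_1$ so that $n_1^{-1}+5\sum_{n\geqslant n_1}|\sigma_n-\sigma_{n-1}|\leqslant\frac1{12}$, and sum from $n_1$ to $N$. The terms containing $\pi$ add up to at least $-\|w_N\|^2/N$. Summation by parts and $h\geqslant0$ then give

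$$\tfrac16\|w_N\|^2\leqslant C+\tfrac1{12}m_N^2+S_N,\qquad S_N:=\sum_{n=n_1}^{N-1}|\kappa_{n+1}-\kappa_n|\,h(x_{n+1}).$$

Hence $m_N^2=O(1+S_N)$.

Since $(\lambda_k\beta_k)$ is nonincreasing and $\rho_n^2=O(\Gamma_n)$, Lemma 2.6 (i) gives $\sum_{k\leqslant n}h(x_{k+1})=O(n)$. Moreover, $\kappa_n=n^{p+q-1}\psi(1/n)$ for a function $\psi$ that is smooth near $0$. So $|\kappa_{n+1}-\kappa_n|$ is $O(n^{p+q-2})$ if $p+q>1$, and $O(n^{-2})$ if $p+q=1$. Summing over dyadic blocks gives $S_N=O(N^{p+q-1})$ in both cases. □

**Theorem 2.12.** *Let $(x_n)_{n\geqslant0}$ be generated by Algorithm 2.2 for Problem 2.1, with the parameters (2.16).*

(i) *If $p+q=1$ and $c=(1-\alpha)q\beta/\lambda$, then $\chi_n\to0$ and $\nabla h(x_n)\to b_c$ strongly.*

(ii) *If $p+q>1$, then $h(x_n)\to h_\infty$ and $\nabla h(x_n)\to b_\infty$ strongly.*

*Proof.* Let $(u,a)\in\operatorname{Gr}T$.

(i) The sequence $(r_n)$ is bounded, $v_n\to0$ and $x_{n+1}/t_n\to d_c$. Dividing (2.7) by $t_n$ shows first that $(h(x_n))$ is bounded, and then that

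$$c\,\big(h(x_{n+1})-h(u)\big)\leqslant\langle r_n-a,d_c\rangle+o(1).$$

By (1.6) it follows that

$$\limsup_{n\to+\infty}\chi_n\leqslant c\,(h(u)-h_c)+\langle P(-a)-d_c,d_c\rangle .$$

The right-hand side tends to zero along a minimizing sequence of $\Phi_c$. Now apply (2.14).

(ii) By Lemma 2.11, $\|r_n-a\|=O(\beta_n/\sqrt{\Gamma_n})$. By Theorem 2.8 (iii), $\|x_{n+1}-u\|=o(\sqrt{\Gamma_n})$. Dividing (2.7) by $\beta_n$ gives $\limsup h(x_n)\leqslant h(u)$. As $u\in\operatorname{Dom}A$ is arbitrary, $h(x_n)\to h_\infty$, and (2.6) applies. □

**Example 2.13.** The gradient cannot be replaced by an arbitrary cocoercive operator $B$ having a zero. Let $K=[1,+\infty)\times\{1\}$, and define

$$B(0,0)=0,\qquad B(s,1)=\big(-1/s,\ 3+\sin\ln s\big)\quad(s\geqslant1).$$

For $x=(s,1)$ and $x'=(s',1)$ in $K$, the inequality $|\ln(s/s')|\leqslant|s-s'|/\sqrt{ss'}$ gives

$$\|Bx-Bx'\|^2\leqslant\frac{2(s-s')^2}{ss'}=2\langle Bx-Bx',x-x'\rangle .$$

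Also $\|Bx\|^2\leqslant17\leqslant17\langle Bx,x\rangle$. Kirszbraun's theorem, applied to $\mathrm{Id}-\frac2{17}B$, extends $B$ to a $\frac1{17}$-cocoercive operator on $\mathbb R^2$.

Take $A=N_K$, $D=0$ and $x_0=x_1=(1,1)$. Then $s_{n+1}=s_n+\lambda_n\beta_n/s_n+\alpha_n(s_n-s_{n-1})$. For every admissible choice of parameters, $s_n\to+\infty$ with bounded increments. Hence every point of $\{0\}\times[2,4]$ is a cluster point of $(Bx_n)$.

Theorem 2.8 (iii) leaves the drift open. We determine it under an interiority condition, in the standard situation in which (1.3) holds.

**Theorem 2.14.** *In Problem 2.1 assume that $M\cap\operatorname{int}\operatorname{Dom}A\ne\varnothing$ and that $h\geqslant\omega\operatorname{dist}(\cdot,M)^2$ for some $\omega>0$. Let $(x_n)_{n\geqslant0}$ be generated by Algorithm 2.2 with $\sum\lambda_n/\beta_n<+\infty$. Then $x_n/t_n\to-\bar v$ strongly, where $\bar v$ is the least-norm element of $\overline{\operatorname{Ran}}(A+D+N_M)$.*

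*Proof.* Put $d:=-\bar v$. The operator $A+N_M$ is maximally monotone by [21]. Apply the proof of Proposition 2.4 to it, with the zero penalty function and $c=0$. This gives $(u_j,\xi_j)\in\operatorname{Gr}T$ and $\zeta_j\in N_M(u_j)$ such that, along a subsequence,

$$u_j/j+\xi_j+\zeta_j=0,\qquad u_j/j\to d .$$

Since $u_j\in M$, Lemma 1.1 gives $d\in R$.

Let $\bar u\in M\cap\operatorname{int}\operatorname{Dom}A$. The operator $T$ is bounded by some $C_0$ on a closed ball in $\operatorname{Dom}A$ with center $\bar u$ and radius $\delta>0$. Monotonicity and $\langle\zeta_j,u_j-\bar u\rangle\geqslant0$ give

$$\delta\|\xi_j\|\leqslant\langle\xi_j,u_j-\bar u\rangle+C_0(\|u_j-\bar u\|+\delta)\leqslant-\langle u_j/j,u_j-\bar u\rangle+O(j)=O(j).$$

Thus $\|\zeta_j\|\leqslant C_1j$. For every test pair, (2.2) yields

$$\langle-u_j/j-a,u_j-u\rangle\geqslant-e+\langle\zeta_j,u_j-u\rangle\geqslant-e-C_1j\operatorname{dist}(u,M).$$

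Dividing by $j$ and passing to the limit, we get

$$-\langle a+d,d\rangle\geqslant-C_1\operatorname{dist}(u,M).\tag{2.18}$$

In particular $\langle P(-\xi_j),d\rangle\geqslant\|d\|^2$, while $\|P(-\xi_j)\|\leqslant\|u_j\|/j\to\|d\|$ by (1.6). Hence $P(-\xi_j)\to d$.

Now use (2.10) with the scale (b) and the test pair $(u_j,\xi_j)$. Write $\delta_k:=\operatorname{dist}(x_{k+1},M)$. By (2.18) for the pair $(x_{k+1},a_k+Dx_k)$, the $k$-th bracket in (2.10) is at least

$$\omega\beta_k\delta_k^2-C_1t_k\delta_k\geqslant-\frac{C_1^2t_k^2}{4\omega\beta_k}.$$

By Kronecker's lemma, $\sum_{k\leqslant n}\ell_kt_k^2/\beta_k=o(t_n^2)$. Letting first $n$ and then $j$ tend to infinity gives $y_n/t_n\to d$. Lemma 2.6 (iii) concludes the proof. □

**Example 2.15.** The interiority condition cannot be weakened to the maximal monotonicity of $A+N_M$. Let $D=0$, $h(s,z)=\frac12z^2$ and

$$A(s,z)=\big(z\exp s-1,\ -\exp s\big)+N_{\mathbb R\times\mathbb R_+}(s,z).$$

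The first summand is continuous and monotone on the half-plane, so $A$ is maximally monotone [21]. So is $A+N_M=(-1,0)+N_M$, and $\bar v=(-1,0)$.

Take $\lambda_n=\lambda n^{-2/3}$ and $\beta_n=n^{2/3}$ with $\lambda<1-3\alpha$. For $m\geqslant1$, the pair $u=(\ln m,1/m)$, $a=(0,-m)$ lies in $\operatorname{Gr}A$. Inequality (2.8) gives

$$E_{n+1}-E_n\leqslant\lambda_n\Big(mz_{n+1}-\frac{\beta_n}2z_{n+1}^2\Big)+\frac\lambda{2m^2}\leqslant\frac{m^2\lambda_n}{2\beta_n}+\frac\lambda{2m^2}.$$

Hence $\|x_n\|^2\leqslant C(m^2+n/m^2)$, with $C$ independent of $m$ and $n$. The choice $m=n^{1/4}$ gives $x_n=O(n^{1/4})$. Since $t_n$ has the order $n^{1/3}$, we obtain $x_n/t_n\to0\ne-\bar v$.

## 3 Applications to infeasible and unbounded convex bilevel programs

**Problem 3.1.** *Let $f\colon\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g\colon\mathcal H\to\mathbb R$ be convex with Lipschitz continuous gradient, and let $h$ be as in Problem 2.1. We consider*

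$$\inf_{x\in\arg\min h}F(x),\qquad F:=f+g,$$

*without assuming feasibility, boundedness from below or a qualification condition.*

We run Algorithm 2.2 with $A=\partial f$ and $D=\nabla g$. By the Brøndsted–Rockafellar theorem, $h_\infty=\inf_{\operatorname{Dom}f}h$, and the recession function of $F$ is

$$F^\infty(r)=\sup\{\langle a,r\rangle:a\in\operatorname{Ran}\partial F\}.$$

Since $\varphi_{\partial f}(u,a')\leqslant f(u)+f^*(a')$, *every element of $\operatorname{Dom}f\times\operatorname{Ran}\partial F$ is a test pair*. The two terms in (1.4) can therefore be minimized separately.

**Lemma 3.2.** *For Problem 3.1, $(d_c,b_c,h_c)=(d_0,b_\infty,h_\infty)$ for all $c>0$. Moreover, $d_0$ is the unique minimizer of $F^\infty+\frac12\|\cdot\|^2$ over $R$, and $F^\infty(d_0)=-\|d_0\|^2$.*

*Proof.* Choose $u_j\in\operatorname{Dom}f$ with $h(u_j)\to h_\infty$, and $\xi_j\in\operatorname{Ran}\partial F$ with $P(-\xi_j)\to d_0$. Then

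$$\Phi_c(u_j,\xi_j)\to\Phi_0^{\inf}+c\,h_\infty\leqslant\Phi_c^{\inf}.$$

The first claim follows from Proposition 2.4 (i) and (2.6).

Proposition 2.4 (ii) gives $F^\infty(d_0)\leqslant-\|d_0\|^2$. For $r\in R$, (1.6) gives

$$F^\infty(r)\geqslant\langle\xi_j,r\rangle\geqslant-\langle P(-\xi_j),r\rangle\to-\langle d_0,r\rangle .$$

Hence $F^\infty(d_0)=-\|d_0\|^2$, and

$$F^\infty(r)+\tfrac12\|r\|^2\geqslant F^\infty(d_0)+\tfrac12\|d_0\|^2+\tfrac12\|r-d_0\|^2 .\qquad\square$$

Thus $h_\infty>0$ certifies infeasibility. A nonzero $d_0$ is a direction along which $F$ tends to $-\infty$ while $h$ does not increase.

**Theorem 3.3.** *Let $(x_n)_{n\geqslant0}$ be generated by Algorithm 2.2 for Problem 3.1.*

(i) *One always has*

$$\|x_n-t_nd_0\|^2+\sum_{k=1}^n\lambda_k\beta_k\big(h(x_{k+1})-h_\infty\big)=o(\tau_n^2+\Gamma_n).$$

(ii) *If $h$ attains its infimum over $\operatorname{Dom}f$, in particular if the program is feasible, then the left-hand side is $o(\tau_n^2)$. Hence $x_n/t_n\to d_0$ strongly.*

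(iii) *For the parameters (2.16) with $p+q\geqslant1$, one has $h(x_n)\to h_\infty$ and $\nabla h(x_n)\to b_\infty$ strongly.*

*Proof.* (i) Use (2.10) with $d=d_0$ and the test pairs $(u_j,\xi_j)$ of the previous proof. By (2.13),

$$\limsup_{n\to+\infty}\frac1{\rho_n^2}\Big(\tfrac12\|y_n-t_nd_0\|^2+\sum_{k=1}^n\ell_k\beta_k\big(h(x_{k+1})-h_\infty\big)\Big)\leqslant C'\big(\|P(-\xi_j)-d_0\|+h(u_j)-h_\infty\big).$$

Let $j\to+\infty$ and apply Lemma 2.6 (iii).

(ii) Repeat the argument with the scale (b), taking for every $u_j$ a minimizer of $h$ over $\operatorname{Dom}f$.

(iii) For $p+q>1$ this is Theorem 2.12 (ii). For $p+q=1$, Lemma 3.2, (2.13) and Theorem 2.12 (i) give $0\leqslant c\,(h(x_{n+1})-h_\infty)\leqslant\chi_n\to0$. Now use (2.6). □

If one clock dominates the other, even along a subsequence, then one of the two limits can be lost. Replacing $(h,\beta_n)$ by $(\mu h,\beta_n/\mu)$ does not change the algorithm, so we may take $\mu=1$ in the counterexamples.

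**Proposition 3.4.** *Let $\mathcal H=\mathbb R^2$, $g=0$, $h(s,z)=\frac12z^2$ and $x_0=x_1=0$. Fix parameters satisfying $(\mathrm C_1)$–$(\mathrm C_3)$.*

(i) *If $(\Gamma_n/\tau_n^2)$ is unbounded, there is an $f$ for which $d_0=0$, but $(x_n/t_n)$ is unbounded.*

(ii) *If $(\tau_n^2/\Gamma_n)$ is unbounded, there is an $f$ for which the program is feasible, but $(h(x_n))$ is unbounded.*

*Proof.* (i) Choose $n_1<n_2<\cdots$ with $\Gamma_{n_j}\geqslant4^j\tau_{n_j}^2$, and put $m_j:=j\tau_{n_j}$. Let $f$ be the indicator function of the epigraph of the convex nonincreasing function

$$\phi(s):=1+\sum_{j\geqslant1}2^{-j}\max\Big\{1-\frac s{2m_j},0\Big\}.$$

Since $0\in\operatorname{Ran}\partial f$, we have $d_0=0$.

Suppose that $(x_n/t_n)$ is bounded. For large $j$ and $1\leqslant k\leqslant n_j$ we then have $s_{k+1}\leqslant m_j$, and so $z_{k+1}\geqslant\phi(m_j)$. Take $u=(2m_j,\phi(2m_j))$, so that $(u,0)\in\operatorname{Gr}\partial f$. As $\phi\geqslant1$,

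$$h(x_{k+1})-h(u)\geqslant\phi(m_j)-\phi(2m_j)\geqslant2^{-j-1}.$$

Summing (2.8) from $n_0$ to $n_j$ gives

$$2^{-j-1}\big(4^j\tau_{n_j}^2-\Gamma_{n_0}\big)\leqslant E_{n_0}\leqslant C(1+\|u\|^2)=O(j^2\tau_{n_j}^2),$$

which is impossible for large $j$.

(ii) Choose $n_1<n_2<\cdots$ with $\tau_{n_j}^2\geqslant4^j\Gamma_{n_j}$. Define

$$f(s,z):=-s-\sum_{j\geqslant1}2^{-j}\min\Big\{s,\frac{\tau_{n_j}}jz\Big\}\quad\text{on }\mathbb R_+^2,$$

and $f:=+\infty$ elsewhere. This function is convex and continuous on its closed domain, which meets $\arg\min h$.

On $\mathbb R_+^2$ we have $f(s+1,z)\leqslant f(s,z)-1$ and $f(s,z+1)\leqslant f(s,z)$. So the subgradients $a_k=(a_k^s,a_k^z)$ in (2.1) satisfy $a_k^s\leqslant-1$ and $a_k^z\leqslant0$. By induction $s_{k+1}-s_k\geqslant\lambda_k$, and hence $s_{k+1}\geqslant\tau_k$.

Suppose that $0\leqslant z_k\leqslant Z$ for all $k$, and let $j\geqslant2(Z+1)$. If $\tau_k\geqslant\tau_{n_j}/2$, then $\tau_{n_j}(z_{k+1}+1)/j\leqslant s_{k+1}$. Consequently

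$$a_k^z\leqslant f(s_{k+1},z_{k+1}+1)-f(s_{k+1},z_{k+1})\leqslant-2^{-j}\tau_{n_j}/j .$$

The steps $\lambda_k$ with $k\leqslant n_j$ and $\tau_k\geqslant\tau_{n_j}/2$ add up to at least $\tau_{n_j}/2$. Therefore the second coordinate of $(1-\alpha)y_{n_j}$ satisfies

$$-\sum_{k=1}^{n_j}\lambda_k\big(a_k^z+\beta_kz_k\big)\geqslant\frac{2^{-j-1}\tau_{n_j}^2}j-Z\Gamma_{n_j}\geqslant\Big(\frac{2^{j-1}}j-Z\Big)\Gamma_{n_j}\to+\infty .$$

By (2.9) this coordinate is bounded, a contradiction. □

In the final theorem, "for every instance" refers to all Hilbert spaces, all data with the given constant $\mu$, and all starting points.

**Theorem 3.5.** *Fix $\mu>0$ and parameters satisfying $(\mathrm C_1)$–$(\mathrm C_3)$.*

(i) *One has $x_n/t_n\to d_0$ for every instance of Problem 3.1 if and only if $\Gamma_n=O(\tau_n^2)$.*

*For the polynomial parameters (2.16), the following hold in addition.*

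(ii) *One has $h(x_n)\to h_\infty$ for every instance of Problem 3.1 if and only if $p+q\geqslant1$. Hence both $x_n/t_n\to d_0$ and $h(x_n)\to h_\infty$ hold for every instance of Problem 3.1 if and only if $p+q=1$.*

(iii) *One has $x_n/t_n\to d_0$ for every instance of Problem 2.1 if and only if $p+q<1$. One has $h(x_n)\to h_\infty$ for every instance of Problem 2.1 if and only if $p+q>1$.*

*Proof.* Statements (i) and (ii) follow from Theorem 3.3 and Proposition 3.4, since for (2.16) the condition $\Gamma_n=O(\tau_n^2)$ means $p+q\leqslant1$.

In (iii), sufficiency is given by Theorems 2.8 (i) and 2.12 (ii). For $p+q\ne1$, necessity follows from Proposition 3.4. For $p+q=1$, apply Theorems 2.8 (ii) and 2.12 (i) to Example 2.9. They give $x_n/t_n\to d_c\ne d_0$ and $h(x_n)\to\frac1{2(1+c)^2}\ne h_\infty$. □

The nonergodic theorem of [11] requires $\liminf\lambda_n\beta_n>0$, which for (2.16) means $p=q$. Among these parameters, both limits in Theorem 3.5 (ii) are guaranteed exactly for $p=q=\frac12$. This is the endpoint excluded by the condition $(\lambda_n)\in\ell^2$ of [11].
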